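# The Price of Isolating Arm Classes in Nonstationary Multi-Armed Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

A natural way to run a recommendation system is to give each class of items its own learner and let a top-level rule decide which class to show. We determine what this design costs when rewards change. In the model of Levy, Touitou and Rosenberg (2026), $M$ classes have sizes $K_m$ and change budgets $L_m$, and dynamic regret $\widetilde O(\sqrt{MTD})$ is attainable, where $D=\sum_m(L_m+1)K_m$. We call a learner *isolating* if its choice within a class depends only on that class's own observations. For fixed $M$, the minimax regret of isolating learners is, up to logarithmic factors,
$$\sqrt{TD}+C^{1/3}T^{2/3},\qquad C=\sum_m (K_m-1)\min\Big\{L_m,\sum_{m'\ne m}L_{m'}\Big\}.$$
Isolation is therefore free when a single class is volatile, but otherwise it can multiply the size of one class by the volatility of the others. For balanced classes and every $M\ge2$, the minimax regret is $\min\{T,\,D^{1/3}T^{2/3}+(MD)^{2/5}T^{3/5}\}$, again up to logarithmic factors.

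## 1 Introduction

On an online platform, some groups of items change quickly and others hardly at all. Levy et al. (2026) model this by partitioning the arms of a bandit into classes with separate change budgets. Their algorithm, `EBF-H`, restarts only the class in which it detects a change. Its regret $\widetilde O(\sqrt{MTD})$ is nearly optimal for fixed $M$, and also on a family of balanced classes.

The resets of `EBF-H` are confined to one class, but its decisions are not. Which arm it tries within a class depends on comparisons with other classes and on the time spent playing them. A modular system has neither piece of information. Each class runs its own algorithm, which is updated only when that class is shown. In stationary problems this costs nothing beyond logarithmic factors (Kao et al., 2022), and it looks like the strongest possible protection of one class from another. We ask: *can the classes be isolated completely, and if not, how does the price depend on their sizes, their budgets and their number?*

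We answer this in both regimes in which Levy et al. prove optimality. The table gives minimax regret up to logarithmic factors.

| Regime | All learners | Isolating learners |
|---|---|---|
| Fixed $M$, any sizes and budgets, $T\ge2D$ | $\sqrt{TD}$ | $\sqrt{TD}+C^{1/3}T^{2/3}$ |
| $M\ge2$, $K_m=K/M\ge2$, $L_m=2$, $T\ge6MK$ | $\sqrt{MKT}$ | $K^{1/3}T^{2/3}+(MK)^{2/5}T^{3/5}$ |

The first row shows that isolation creates an interaction between classes. Take a class of $k\ge2$ arms with budget $L_1$, and one further arm with budget $L_2\le L_1$. If $L_2=0$, an isolating learner matches the unrestricted rate for every $L_1$. Otherwise it must pay $(kL_2)^{1/3}T^{2/3}$, which pairs the size of the first class with the budget of the second.

The second row shows that the costs of monitoring within classes and searching across them grow with different powers of $T$. The number of classes is irrelevant until it reaches $(T/D)^{1/6}$. Beyond that point the regret grows as $M^{2/5}$.

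**Summary of contributions.** We give two isolating algorithms, `IBF` for arbitrary classes and `SAP` for many classes of comparable size. We prove matching lower bounds in the two regimes above, and extend the second to every common budget $L_m\ge2$. The lower bounds hold even when all components are designed jointly, share their randomness and know every budget.

### 1.1 Related Work

**Switching bandits.** Auer et al. (2019) revisit discarded arms through randomly launched checks at several scales. Wei and Luo (2021) and Levy et al. (2026) use related schedules. Our reviews and audits adapt this idea, and we take the accounting by maximal static intervals from Levy et al. Exploration that decays after a reset appears in Li et al. (2024). Inverse-gap sampling comes from Abe and Long (1999) and Foster and Rakhlin (2020). Our lower bounds finish by hiding an improvement where the learner rarely looks, as in Garivier and Moulines (2008).

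**Hierarchies of learners.** Agarwal et al. (2017) explain how a master algorithm can starve its base learners of data. Arora et al. (2021), Kao et al. (2022) and Guo et al. (2022) analyze hierarchies with stationary rewards. The closest work is Hou (2024), who studies static adversarial regret in trees of learners, where exploration probabilities multiply across levels. For two levels, Hou obtains $O(T^{2/3})$ regret by passing probabilities down the tree, and an $\Omega(\sqrt T)$ lower bound for a restricted family of time-homogeneous policies. The same multiplication underlies our exponent $2/3$. Our bounds concern dynamic regret and allow arbitrary history-dependent rules. Such rules can exploit their own call counts, and the quantity $C$ and the exponent $3/5$ describe how far this helps.

## 2 Preliminaries

**Heterogeneous nonstationary bandits.** There are $K\ge2$ arms in known classes $\mathcal A_1,\dots,\mathcal A_M$ of sizes $K_m$. The means $\mu_a(t)$, $t\in[T]$, are fixed before play. Rewards are independent, lie in $[0,1]$, and are identically distributed while an arm's mean stays constant. Class $m$ *changes* at round $t$ if one of its means differs from its value at round $t-1$. This happens at most $L_m$ times, and the changes cut $[T]$ into the *segments* of the class.

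Ties between arms are broken by one fixed order. Let $a_t$ be the played arm, $a_t^*$ the best arm and $\mu^*(t)$ its mean. The dynamic regret is
$$\mathrm{Regret}_T=\sum_{t=1}^T\big(\mu^*(t)-\mu_{a_t}(t)\big).$$

**Isolating learners.** A learner has a random seed $\xi$. In each round a *selector*, which sees $\xi$ and the whole history, *calls* one class. The learner is *isolating* if a call to class $m$ plays the arm $\pi_m(\xi,h_m)$, where $h_m$ is the ordered list of arm–reward pairs previously observed in class $m$.

The list carries no round numbers, since the time between calls reveals how the other classes are doing. The selector and the *class rules* $\pi_m$ may depend on $T$, the partition and all budgets. The selector can reconstruct the state of every class rule.

**Additional notation.** Put $L=\sum_mL_m$ and
$$D=\sum_m(L_m+1)K_m,\qquad C=\sum_m(K_m-1)\min\{L_m,L-L_m\}.$$
Let $\Lambda=\lceil\log_2(2KT)\rceil$, $\mathrm{CB}(n)=\sqrt{2\Lambda/n}$ and $\rho(n)=\min\{1,2\,\mathrm{CB}(n)\}$, with $\rho(0)=1$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

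Both algorithms have a parameter $\lambda\in[1/T,1]$, the target regret per round. The *scales* are $\mathcal S=\{1,\frac12,\frac14,\dots\}\cap[\lambda,1]$, so $|\mathcal S|\le\Lambda$. A *run* is a set of consecutive pulls of one arm. Resets occur at the ends of rounds and cut a class's timeline into *phases*. A *maximal static interval* (MSI) is a nonempty intersection of a phase and a segment.

## 3 The Algorithms and Main Results

### 3.1 Isolated Backfill (`IBF`)

Call a class *dominant* if $K_m\ge2$ and $L_m>L/2$. There is at most one such class. If it exists, we label it $1$ and put $B=16\Lambda MK_1/\lambda$. Otherwise we put $B=0$.

**Mechanism 1: envelopes and resets.** For each arm $a$, consider its runs in the current phase. Let $u_a^+$ be the minimum of $1$ and all values (run average) $+\,\mathrm{CB}$(run length). Let $u_a^-$ be the maximum of $0$ and all values (run average) $-\,\mathrm{CB}$(run length). A class resets as soon as one of its arms has $u_a^->u_a^+$.

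**Mechanism 2: reviews.** A *review* of scale $\epsilon$ offers each arm of a class the bonus $2\rho(i)$ as long as $i<8\Lambda/\epsilon^2$. Here $i$ counts that arm's pulls since the review was launched. Let $b_a$ be the largest bonus on offer, or $0$ if there is none. The class rule plays the arm with the largest index $I_a=u_a^++b_a$.

At the end of each call, a class with $K_m\ge2$ launches a review of each scale $\epsilon\in\mathcal S$ independently with probability $\beta\epsilon/K_m$. The dominant class uses
$$\beta=\max\{\lambda,\;B/(B+n)\},$$
where $n$ counts the earlier calls in the phase of this call. The other classes use $\beta=\lambda$. A singleton class has no choice to make, so the selector launches its reviews, at the end of every round and with probability $\lambda\epsilon/M$.

**Mechanism 3: class selection.** Let $g_t$ be the arm with the largest index overall, and put
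$$\Gamma_m=\big(u^-_{g_t}-\max_{a\in\mathcal A_m}I_a\big)_+.$$
The selector tosses a fair coin. On heads it calls the class of $g_t$. On tails it draws $m$ uniformly and calls it with probability $\lambda/(\lambda+\Gamma_m)$, calling the class of $g_t$ otherwise.

**Theorem 3.1 (Dynamic regret of `IBF`).** *For all sizes and budgets, `IBF` with a suitable $\lambda$ is isolating and satisfies*
$$\mathbb E[\mathrm{Regret}_T]=O(\Lambda^4)\big(\sqrt{MTD}+(MC)^{1/3}T^{2/3}\big).$$

### 3.2 Survey, Audit and Park (`SAP`)

The selector cannot tell a class that it has been overtaken. It can, however, choose when to stop calling it. In `SAP`, each class explores heavily during prearranged windows of its own call count. The selector leaves an overtaken class only at the start of such a window.

Let $k=\max_mK_m$ and $P=L+M$. Take $\lambda$ to be a power of $4$, and put
$$H=512\Lambda k,\qquad F=\frac{32\Lambda H}{\lambda^2},\qquad N(\epsilon,\beta)=\frac{H}{\epsilon\min\{\epsilon,\beta\}}.$$

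**Mechanism 1: the class rule.** A phase opens with a *survey* that pulls each arm $2\Lambda/\lambda^2$ times. Let $\hat\mu_a$ be the survey averages, $v_m$ their maximum in class $m$, and $\delta_a=v_m-\hat\mu_a$. The *age* $n$ counts the calls completed since the survey. It determines a *temperature*:
$$\beta(n)=\begin{cases}1&\text{if } jF/w\le n<(j+\lambda)F/w\text{ for some }w\in\mathcal S\text{ and integer }j\ge1,\\ \sqrt\lambda&\text{otherwise, if }n<MF,\\ \lambda&\text{otherwise.}\end{cases}$$
When called, the class draws one of its arms $a$ uniformly and plays it with probability $\beta(n)/(\beta(n)+\delta_a)$. Otherwise it plays an arm with $\delta_a=0$. It resets when some run of $i$ post-survey pulls of an arm $a$ has average farther than $\lambda+\mathrm{CB}(i)$ from $\hat\mu_a$.

**Mechanism 2: parking.** When no survey is pending, put $p=\max_mv_m$ and $\Delta_m=p-v_m$. The selector labels each class *fresh*, *current* or *parked*, and a parked class has a *width* $w_m\in\mathcal S$. A reset removes the label, and completing a survey makes the class fresh. To *settle*, the selector applies the following rules until neither applies.

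1. If no class is current, a parked class with $\Delta_m<w_m$ becomes current. If there is no such class, one with $\Delta_m=0$ becomes current.
2. If the current class has $\Delta_m\ge\lambda$, let $w$ be the largest scale not exceeding $\Delta_m$. If its age is a positive multiple of $F/w$, it is parked with width $w$.

A *spell* is a maximal period during which a class stays fresh or stays parked. At the start of each spell, the *exposure* $X_m$ of the class is set to $M+1/\lambda$.

**Mechanism 3: audits.** Time is cut into frames of $F$ rounds. If no survey is pending when a frame starts, the selector settles and then does the following for each class $m$ that is not current.

- It increases $X_m$ by $\gamma_m$, which is $1/M$ for a fresh class and $w_m/\Delta_m$ for a parked class.
- For each scale $\epsilon\ge\Delta_m$, it schedules an *audit* independently with probability $\epsilon/(\lambda X_m)$. The audit consists of $N(\epsilon,\sqrt\lambda)$ calls for a fresh class and $N(\epsilon,1)$ calls for a parked class.

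The audits run first, one after another. A class that resets loses its remaining audits, and all audits expire with the frame. In every other round, the selector calls a class with a pending survey if there is one. Otherwise it settles and calls the current class.

**Theorem 3.2 (Dynamic regret of `SAP`).** *Let $\bar D=kP$, which equals $D$ when the classes have equal sizes. With a suitable $\lambda$, `SAP` is isolating and satisfies*
$$\mathbb E[\mathrm{Regret}_T]=O(\Lambda^4)\big(\bar D^{1/3}T^{2/3}+(M\bar D)^{2/5}T^{3/5}\big).$$

## 4 Dynamic Regret Analysis

This section derives both theorems from six lemmas, which are proved in Appendix A. If a value of $\lambda$ chosen below would exceed $1$, the corresponding theorem is trivial.

### 4.1 Foundations: Concentration and Resets

Presample one reward sequence for each arm and each segment of its class. Let $\mathcal G$ be the event that, for every $n$, any $n$ consecutive entries of any sequence have average within $\mathrm{CB}(n)$ of its mean.

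Let $N_a(t)$ count the pulls of $a$ before round $t$ in the current MSI, and put $\rho_t=\rho(N_{a_t}(t))$. For `SAP`, survey pulls are not counted and have $\rho_t=0$.

**Lemma 4.1 (Foundations).** *We have $\mathbb P(\mathcal G)\ge1-1/T$. On $\mathcal G$, either algorithm resets class $m$ at most $L_m$ times, and $\sum_t\rho_t\le10\sqrt{\Lambda DT}$.*

The complement of $\mathcal G$ adds at most $1$ to the expected regret. In the rest of the analysis we fix reward sequences in $\mathcal G$, so only the algorithm's coins are random.

### 4.2 The Three-Term Decomposition for `IBF`

With indices evaluated at the start of round $t$,
$$\mu^*(t)-\mu_{a_t}(t)=\underbrace{I_{a_t}-\mu_{a_t}(t)}_{\text{(i) optimism}}+\underbrace{I_{g_t}-I_{a_t}}_{\text{(ii) forced calls}}+\underbrace{\mu^*(t)-I_{g_t}}_{\text{(iii) delayed detection}}.$$
Put $\Phi=\Lambda^4(\lambda T+MD/\lambda+MC/\lambda^2)$.

**Lemma 4.2 (Terms (i) and (ii)).** *The expected sum of Terms (i) and (ii) is $O(\Phi)$.*

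**Lemma 4.3 (Term (iii)).** *The expected sum of Term (iii) is at most $O(\Phi)+\frac12\mathbb E[\mathrm{Regret}_T]$.*

**Proof intuition.** The difficult case is the dominant class, which should explore more when it lies farther below the others. Suppose the others have not changed during its phase. Then a large gap and a large call count together imply that much regret has already been incurred. The cost of exploring too little is thus a fraction of the regret itself. This argument fails only $O(L-L_1)$ times.

Rearranging gives $\mathbb E[\mathrm{Regret}_T]=O(\Phi)$. Taking $\lambda=\max\{\sqrt{MD/T},(MC/T)^{1/3}\}$ proves Theorem 3.1.

### 4.3 Controlling the Regret of `SAP`

**Lemma 4.4 (Parking).** *After settling, every parked class has $\Delta_m\ge w_m$, and $\sum_{m\text{ parked}}w_m/\Delta_m\le\Lambda$. There are at most $L+1$ parkings and $2P$ spells. The gaps $\Delta_m$ of all calls to current classes sum to at most $\lambda T+2PF$.*

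**Lemma 4.5 (Audits).** *Suppose $\bar D\le T$. With probability at least $1-1/T$, the following hold.*

1. *The audits scheduled in any frame have total length at most $F/2$.*
2. *A fresh spell contains at most $MF$ calls, all at temperature at least $\sqrt\lambda$. A parked spell of width $w$ contains at most $\lambda F/w$ calls, all at temperature $1$.*
3. *Let $\epsilon\ge4\lambda$ be a scale and let $\beta\in\{\lambda,\sqrt\lambda,1\}$. Suppose an arm of a surveyed class has $\mu_a(t)-\hat\mu_a>\epsilon/2$ and $\delta_a\le\epsilon$. Then the class cannot complete $N(\epsilon,\beta)$ further calls at temperature at least $\beta$ without changing or resetting.*

**Lemma 4.6 (Total cost).** *If $\bar D\le T$, then*
$$\mathbb E[\mathrm{Regret}_T]=O(\Lambda^2)\big(\lambda T+PF(1+M\sqrt\lambda)\big).$$

**Proof intuition.** Parking a class at gap about $w$ takes up to $F/w$ calls, so it costs $O(F)$ for every $w$. It buys enough exploration to justify a share $w$ of the total monitoring effort. The intervals $[v_m,v_m+w_m)$ are disjoint, so these shares sum to at most one. This is why the term $PF$ carries no factor $M$.

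Since $PF=2^{14}\Lambda^2\bar D/\lambda^2$, the regret is $O(\Lambda^4)(\lambda T+\bar D/\lambda^2+M\bar D/\lambda^{3/2})$. Let $\lambda$ be the least power of $4$ that is at least $\max\{(\bar D/T)^{1/3},(M\bar D/T)^{2/5}\}$. This proves Theorem 3.2.

## 5 Lower Bounds

We use the direct-sum bound of Levy et al. (2026, Theorem 5.1). It states that if $T\ge2D$, every learner has expected regret at least $\sqrt{TD}/256$ on some instance with the given sizes and budgets.

**Interaction between two classes.**

**Theorem 5.1 (Cross-Class Lower Bound).** *For all sizes and budgets with $T\ge2D$, every isolating learner has an instance on which*
$$\mathbb E[\mathrm{Regret}_T]=\Omega\big(\sqrt{TD}+(C/M^2)^{1/3}T^{2/3}\big).$$

**Intuition.** Suppose the regret is $\lambda T$. A leading class can spend only about a fraction $\lambda$ of its calls on poor arms. Once overtaken, it is called in about a fraction $\lambda$ of the rounds, and it sees nothing new. Its poor arms are then sampled at total rate $\lambda^2$, so an improvement in one of them goes unnoticed for about $K_m/\lambda^2$ rounds.

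**Search across many classes.**

**Theorem 5.2 (Balanced Lower Bound).** *Let $M\ge2$, and let every class have size $k\ge2$ and budget $L_0\ge2$. If $T\ge2D$, every isolating learner has an instance on which*
$$\mathbb E[\mathrm{Regret}_T]=\Omega\big(\min\{T,\;D^{1/3}T^{2/3}+(MD)^{2/5}T^{3/5}\}\big).$$

**Intuition.** While the classes are nearly tied, finding improvements of size $\lambda$ takes about $MD/\lambda^2$ calls. If a fraction $\beta$ of these go to poor arms, they cost $\beta MD/\lambda^2$. If instead one arm overtakes all the classes, monitoring their poor arms costs $MD/(\lambda\beta)$. A class cannot tell the two situations apart. The best compromise is $\beta=\sqrt\lambda$, which gives $\lambda T\gtrsim MD/\lambda^{3/2}$.

**Tightness and Minimax Implications.** Theorems 3.1 and 5.1 match for fixed $M$, and Theorems 3.2 and 5.2 match on the balanced family for every $M\ge2$. Both matches are up to logarithmic factors. Appendix B contains the proofs.

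## 6 Discussion and Future Work

Confining resets to one class protects the others. Confining all information to one class has a different effect, because a class must explore more when its competitors improve. The missing information is modest. If class rules could read the round number, each could launch reviews in every round with probability $\lambda\epsilon/(MK_m)$, and our argument for singleton classes would give $\widetilde O(\sqrt{MTD})$.

We have not determined the rate when $M$ grows and the classes are unbalanced. Our algorithms also use the budgets to choose $\lambda$, and `IBF` uses them to identify the dominant class. Whether isolating learners can attain these rates without knowing the budgets remains open.

## References

- N. Abe and P. Long. Associative reinforcement learning using linear probabilistic concepts. ICML, 1999.
- A. Agarwal, H. Luo, B. Neyshabur and R. Schapire. Corralling a band of bandit algorithms. COLT, 2017.
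- R. Arora, T. Marinov and M. Mohri. Corralling stochastic bandit algorithms. AISTATS, 2021.
- P. Auer, P. Gajane and R. Ortner. Adaptively tracking the best bandit arm with an unknown number of distribution changes. COLT, 2019.
- D. Foster and A. Rakhlin. Beyond UCB: Optimal and efficient contextual bandits with regression oracles. ICML, 2020.
- A. Garivier and E. Moulines. On upper-confidence bound policies for non-stationary bandit problems. arXiv:0805.3415, 2008.
- Q. Guo, S. Wang and J. Zhu. Regret analysis for hierarchical experts bandit problem. arXiv:2208.05622, 2022.
- I-H. Hou. Distributed no-regret learning for multi-stage systems with end-to-end bandit feedback. MobiHoc, 2024.
- H. Kao, C.-Y. Wei and V. Subramanian. Decentralized cooperative reinforcement learning with hierarchical information structure. ALT, 2022.
- O. Levy, N. Touitou and A. Rosenberg. Nonstationary multi-armed bandits with heterogeneous arm classes. arXiv:2611.37460, 2026.
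- K.-T. Li, P.-C. Hsieh and Y.-C. Huang. Diminishing exploration: A minimalist approach to piecewise stationary multi-armed bandits. arXiv:2410.05734, 2024.
- C.-Y. Wei and H. Luo. Non-stationary reinforcement learning without prior knowledge: An optimal black-box approach. COLT, 2021.

## A Proofs for Section 4

### A.1 Proof of Lemma 4.1

There are at most $KT^2$ blocks of consecutive entries. By Hoeffding's inequality, each violates its bound with probability at most $2e^{-4\Lambda}$. A union bound gives $\mathbb P(\mathcal G)\ge1-1/T$.

On $\mathcal G$, neither reset test can fire in a phase contained in one segment. For `SAP` this uses $\mathrm{CB}(2\Lambda/\lambda^2)=\lambda$. Hence class $m$ has at most $L_m$ resets and $2L_m+1$ MSIs, and there are at most $2D$ arm–MSI pairs. The last claim follows from Cauchy–Schwarz and
$$\sum_{i=0}^{n-1}\rho(i)\le7\sqrt{\Lambda n}.\tag{1}$$
∎

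### A.2 Proof of Lemma 4.2

**Step 1: Envelopes.** At the start of every round, $u_a^-\le u_a^+$. Considering the run formed by the current MSI gives
$$\mu_a(t)-\rho(N_a(t))\le u_a^-\le u_a^+\le\mu_a(t)+\rho(N_a(t)),\qquad u_a^+-u_a^-\le\rho(N_a(t)).\tag{2}$$
If the class has not changed since its phase began, we also have
$$u_a^-\le\mu_a(t)\le u_a^+.\tag{3}$$

**Step 2: Term (i).** By (2), this term is at most $z_t:=\rho_t+b_{a_t}$. By (1), a review of scale $\epsilon$ in class $m$ contributes at most $40\Lambda K_m/\epsilon$ to $\sum_tb_{a_t}$.

Put $\beta_t=2\lambda+B/(B+n)$ if round $t$ calls the dominant class, and $\beta_t=2\lambda$ otherwise. Given the past and the class called,
$$\sum_mK_m\,\mathbb P(\text{class }m\text{ launches a review of scale }\epsilon\text{ in round }t)\le\beta_t\epsilon.\tag{4}$$
Within one phase, the terms $B/(B+n)$ sum to at most $\Lambda B$. Therefore
$$\mathbb E\sum_tz_t\le10\sqrt{\Lambda DT}+40\Lambda^2\big(2\lambda T+(L_1+1)\Lambda B\big)=O(\Phi).$$

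**Step 3: Term (ii).** Put $z=\rho(N_{g_t}(t))+b_{g_t}$. By (2), the largest index in class $m$ is at least $I_{g_t}-z-\Gamma_m$. The conditional expectation of Term (ii) is thus at most
$$\sum_m\frac1{2M}\cdot\frac{\lambda}{\lambda+\Gamma_m}(\Gamma_m+z)\le\frac{\lambda+z}2.$$
Arm $g_t$ is played with probability at least $1/2$, so $z/2$ is at most the conditional expectation of $z_t$. Step 2 completes the proof. ∎

### A.3 Proof of Lemma 4.3

**Step 1: Hard rounds and hits.** Let $\theta=2^{14}\Lambda\lambda$. For a scale $\epsilon\ge\theta$, call round $t$ *$(m,\epsilon)$-hard* if
$$a_t^*\in\mathcal A_m,\qquad I_{g_t}<\mu^*(t),\qquad\epsilon<\mu^*(t)-u^+_{a_t^*}\le2\epsilon.$$
Term (iii) is at most $2\epsilon$ in such a round. It is at most $2\theta$ in a round that is not hard.

In a hard round, (2) gives $\rho(N_{a_t^*}(t))>\epsilon$. By (3), the class has changed since its phase began. So the current segment is not the first, and the current MSI begins where that segment begins.

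A *hit* is an $(m,\epsilon)$-hard round at whose end class $m$ launches a review of scale $\epsilon$. Let $a$ be the best arm at a hit, and let $s$ be a later round of the same MSI with $\rho(N_a(s))>\epsilon$. Arm $a$ has been pulled $i\le N_a(s)$ times since the launch, so the review still offers its bonus. At round $s$, (2) gives
$$I_a\ge\mu_a(s)-\rho(N_a(s))+2\rho(i)>\mu_a(s)+\epsilon.\tag{5}$$
All $(m,\epsilon)$-hard rounds of one segment share their MSI and their best arm. By (5), none of them follows a hit. Each segment therefore has at most one hit per scale, and class $m$ has at most $L_m$ hits per scale.

**Step 2: Classes that are not dominant.** If $K_m\ge2$, a hard round is a hit with conditional probability at least $\lambda^2\epsilon/(4MK_m)$. The expected cost per scale is at most $8MK_mL_m/\lambda^2$. For a singleton class it is at most $2ML_m/\lambda$. A nondominant class with $K_m\ge2$ has $L_m\le L-L_m$, so these costs total $O(\Phi)$.

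It remains to treat the dominant class. Put $L'=L-L_1$. Then
$$K_1L'\le2C,\qquad\sum_{m\ne1}K_mL_m\le C,\qquad L+1\le2(L_1+1).$$

**Step 3: Discard two kinds of rounds.** Fix $\epsilon$ and put $\tau=\lceil2^{12}\Lambda^2B/\epsilon\rceil$. First discard the hard rounds $t$ for which $t+\tau>T$ or some class changes in $(t,t+\tau]$. There are at most $(L+1)\tau$ of them, and their cost over all scales is $O(\Phi)$.

Next discard the rounds with $g_t\notin\mathcal A_1$ and $u^-_{g_t}>\mu_{g_t}(t)+\lambda$. In such a round, (2) and (3) show that $N_{g_t}(t)<8\Lambda/\lambda^2$ and that the MSI of $g_t$ began with a change. Since $g_t$ is played with probability at least $1/2$, the expected number of these rounds is at most $18\Lambda C/\lambda^2$.

From now on we consider only the remaining $(1,\epsilon)$-hard rounds.

**Step 4: A hit is usually followed by a reset.** Call a hit at $t$ *resolved* if some class resets in $[t,t+\tau]$. We show that, given the past and the hit, this has probability at least $1/2$.

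Suppose no class resets. Then every $u_a^+$ is nonincreasing on this interval. In particular $u^+_{a_t^*}$ stays below $\mu^*(t)-\epsilon$, so by (2), inequality (5) applies throughout $(t,t+\tau]$. Whenever the selector's coin shows heads, the played arm therefore has index above $\mu^*(t)+\epsilon$.

At round $t$ all indices were below $\mu^*(t)$, and the bonus from a given review never increases. The played arm must thus have a bonus above $\epsilon$ from a review launched in round $t$ or later. A review of scale $\epsilon'$ in class $m$ can account for at most
$$32\Lambda K_m/\max\{\epsilon,\epsilon'\}^2$$
such rounds.

Let $Q$ be the sum of these quotas over the reviews launched from round $t$ until the first reset or round $t+\tau$. We have $\sum_{\epsilon'\in\mathcal S}\epsilon'/\max\{\epsilon,\epsilon'\}^2\le3/\epsilon$. Counting the hit's own review separately, (4) gives
$$\mathbb E[Q\mid\text{past, hit}]\le\frac{32\Lambda K_1}{\epsilon^2}+\frac{96\Lambda}{\epsilon}\big(2\lambda(\tau+1)+\Lambda B\big)\le\frac{384\Lambda\lambda\tau+98\Lambda^2B}{\epsilon}\le\frac\tau{16}.$$
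So $Q\ge\tau/4$ has probability at most $1/4$. Fewer than $\tau/4$ heads occur with probability at most $e^{-\tau/8}\le1/4$. An unresolved hit requires one of these two events.

**Step 5: Weigh the hits.** Let $q_t$ be the conditional probability that hard round $t$ is a hit, and put $\omega_t=2\epsilon/q_t$. By Step 4,
$$\mathbb E\sum_{t\text{ hard}}2\epsilon=\mathbb E\sum_{t\text{ hit}}\omega_t\le2\,\mathbb E\sum_{t\text{ resolved}}\omega_t.$$
The selection rule gives
$$\omega_t\le\frac{4MK_1}{\lambda}\cdot\frac{\lambda+\Gamma_1}{\beta},$$
and the last factor is always at most $2/\lambda$.

Now suppose that no other class changes during the class-$1$ phase containing $t$. Let $p$ be the largest mean outside class $1$ in this phase, or $0$ if $M=1$. Put $y=(p-\max_{a\in\mathcal A_1}I_a)_+$ at round $t$. If $g_t\in\mathcal A_1$ then $\Gamma_1=0$, and otherwise Step 3 gives $\Gamma_1\le\lambda+y$.

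Let $s$ be one of the $n$ earlier calls in the phase. Lower envelopes never decrease within a phase, so at round $t$ we have $I_{a_s}\ge u^-_{a_s}\ge\mu_{a_s}(s)-\rho_s$. Hence
$$y\le\mu^*(s)-\mu_{a_s}(s)+\rho_s.$$
Let $Y$ be the sum of the right side over all calls in the phase. Then $ny\le Y$, and
$$\frac{\lambda+\Gamma_1}\beta\le2+y\Big(1+\frac nB\Big)\le3+\frac YB.$$

**Step 6: Sum the weights.** Different hits have their intervals $[t,t+\tau]$ in different segments, so these intervals are disjoint. At most $L'$ of them contain a reset of another class. The other resolved hits lie in distinct phases of class $1$, and at most $L'$ of those phases contain a change of another class. Thus
$$\sum_{t\text{ resolved}}\omega_t\le\frac{4MK_1}\lambda\Big(\frac{4L'}\lambda+3L_1+\frac{\mathrm{Regret}_T+\sum_t\rho_t}{B}\Big).$$
Multiply by $2\Lambda$ to account for Step 5 and for the number of scales. Since $8\Lambda MK_1/(\lambda B)=1/2$, the expectation is at most $O(\Phi)+\frac12\mathbb E[\mathrm{Regret}_T]$. ∎

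### A.4 Proof of Lemma 4.4

**Step 1: An invariant.** The intervals $[v_m,v_m+w_m)$ of parked classes are disjoint, and they lie below the value of the current class whenever there is one. We check that each operation preserves this.

A reset only removes a label. Parking adds an interval above all the others. If rule 1 selects a parked class, its interval contains $p$. Every other interval is disjoint from that one and starts at or below $p$, so it lies lower. If rule 1 selects a class with gap zero by its second clause, all intervals end at or below $p$.

**Step 2: Consequences.** After settling, the intervals $(\Delta_m-w_m,\Delta_m]$ are disjoint subsets of $(0,1]$. Since $\Delta_m\ge w_m\ge\lambda$,
$$\sum_{m\text{ parked}}\frac{w_m}{\Delta_m}\le\int_0^1\frac{dx}{\max\{x,\lambda\}}\le\Lambda.$$

Immediately after a parking, all parked classes have $\Delta_m\ge w_m$. A class with gap zero then becomes current and stays so until the next reset. Each of the at most $L+1$ periods between resets therefore has at most one parking. There are at most $P$ fresh spells, which gives the bound on spells.

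In each such period, only the first current class can have gap at least $\lambda$. It is parked within $F/w$ calls, each of gap less than $2w$. This proves the last claim. ∎

### A.5 Proof of Lemma 4.5

**Step 1: A tail bound.** Suppose adapted variables $Z_i\in[0,u]$ have conditional means whose sum is surely at most $3\Lambda u$. The inequality $e^x\le1+(e-1)x$ on $[0,1]$ gives $\mathbb E\exp(\sum_iZ_i/u)\le e^{3(e-1)\Lambda}$. Hence
$$\mathbb P\Big(\sum_iZ_i>16\Lambda u\Big)\le e^{-10\Lambda}.\tag{6}$$

**Step 2: Lengths of audits.** Over the audit stages of one spell,
$$\sum\frac{\gamma_m}{X_m}\le\ln(1+T)\le\Lambda.\tag{7}$$
In one frame, the expected scheduled length for a parked class is
$$\sum_{\epsilon\ge\Delta_m}\frac{H}{\lambda X_m\epsilon}\le\frac{2H}{\lambda X_m\Delta_m}=\frac{2H}{\lambda w_m}\cdot\frac{\gamma_m}{X_m}.$$
For a fresh class it is at most
$$\frac H{\lambda X_m}\sum_{\epsilon\in\mathcal S}\frac1{\min\{\epsilon,\sqrt\lambda\}}\le\frac{3H}{\lambda^2X_m}=\frac{3MH}{\lambda^2}\cdot\frac{\gamma_m}{X_m}.$$

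Apply (6) to the scheduled lengths of individual audits. For a parked spell take $u=H/(\lambda w_m)$, and for a fresh spell take $u=MH/\lambda^2$. For a single frame take $u=H/\lambda^2$ and use $X_m\ge M$. The resulting bounds are $\lambda F/(2w_m)$, $MF/2$ and $F/2$. A fresh spell starts at age $0$, and a parked spell starts at a positive multiple of $F/w_m$. The claims about temperature follow.

**Step 3: Detection.** In the setting of part 3, each call plays $a$ with conditional probability at least $\min\{\epsilon,\beta\}/(2k\epsilon)$. By Chernoff's bound, the probability of completing $N(\epsilon,\beta)$ such calls with fewer than $i=128\Lambda/\epsilon^2$ pulls of $a$ is at most $e^{-32\Lambda}$.

Since $\mathrm{CB}(i)=\epsilon/8$, a run of $i$ such pulls has average greater than $\hat\mu_a+3\epsilon/8\ge\hat\mu_a+\lambda+\mathrm{CB}(i)$. This forces a reset.

A union bound over at most $T$ frames, $2P\le2T$ spells and $3\Lambda KT$ choices of $(t,a,\epsilon,\beta)$ finishes the proof. ∎

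### A.6 Proof of Lemma 4.6

The failure event of Lemma 4.5 adds at most $1$ to the expected regret. We use that lemma only for pathwise bounds, and we do not condition on it when taking expectations.

**Step 1: Disturbed frames.** Call a frame *disturbed* if it is incomplete, starts with a pending survey, or contains a change, a reset or a parking. There are at most $P$ surveys, each of at most $F$ calls. A complete frame that starts with a pending survey either consists of survey calls or completes a survey. There are thus at most $2P+3L+2\le5P$ disturbed frames, and they cost at most $5PF$.

In any other frame, a call to class $m$ has regret
$$\big(\hat\mu_{a_t}-\mu_{a_t}(t)\big)+\delta_{a_t}+\Delta_m+\big(\mu^*(t)-p\big).$$

**Step 2: The first two terms.** The reset test has not fired, so the first term is at most $\lambda+\rho_t$. By Lemma 4.1, its sum is $O(\Lambda)(\lambda T+\bar D/\lambda)$.

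The conditional mean of $\delta_{a_t}$ is at most the temperature. The first $n$ temperatures of a phase sum to at most $(1+\Lambda)\lambda n+\sqrt\lambda MF$. The second term therefore contributes at most $(1+\Lambda)\lambda T+\sqrt\lambda MFP$.

**Step 3: Class gaps.** Lemma 4.4 covers the calls to current classes. A parked spell has at most $F$ calls by Lemma 4.5. For a fresh class, every audit has $\Delta_m\le\epsilon$, so the expected cost scheduled in one frame is at most
$$\sum_{\epsilon\in\mathcal S}\frac{\epsilon}{\lambda X_m}\cdot\epsilon\,N(\epsilon,\sqrt\lambda)\le\frac{\Lambda H}{\lambda^{3/2}X_m}.$$
By (7), the sum over a spell is at most $\Lambda^2MH/\lambda^{3/2}\le\Lambda\sqrt\lambda MF$. There are at most $P$ fresh spells.

**Step 4: Delayed detection.** Call a frame *hard* if it is complete, has constant means, starts with no pending survey, and has $\mu^*>p+4\lambda$ at its start. This is determined before the audits are drawn. Undisturbed frames that are not hard contribute at most $4\lambda T$ to the last term.

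In a hard frame, let $a\in\mathcal A_m$ be the best arm, and choose the scale $\epsilon$ with $\epsilon/2<\mu^*-\hat\mu_a\le\epsilon$. Since
$$\mu^*-\hat\mu_a=(\mu^*-p)+\Delta_m+\delta_a,$$
each term on the right is at most $\epsilon$, and $\epsilon>4\lambda$.

Suppose $m$ is current. If the frame were undisturbed, $m$ would receive at least $F/2\ge N(\epsilon,\lambda)$ calls and would reset by Lemma 4.5. So the frame is disturbed.

Suppose $m$ is not current, and assign the frame to its spell. The audit of scale $\epsilon$ is scheduled with probability $q=\epsilon/(\lambda X_m)$. If it is scheduled, Lemma 4.5 shows that $m$ resets, which disturbs the frame and ends the spell.

Along the hard frames of one spell, the process
$$\mathbf 1\{\text{no such audit so far}\}\cdot\exp\Big(\sum q\Big)$$
is a nonnegative supermartingale, because $(1-q)e^q\le1$. By the maximal inequality and a union bound, with probability at least $1-1/T$ every spell has $\sum q\le10\Lambda$ over the hard frames before its first such audit.

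An undisturbed hard frame costs at most $\epsilon F=\lambda FX_mq$. A spell therefore costs at most $10\Lambda\lambda F$ times its final exposure. By Lemma 4.4, the final exposures sum to at most
$$2P(M+1/\lambda)+(1+\Lambda)(T/F+1).$$
The last term thus contributes $O(\Lambda^2)(\lambda T+PF(1+\lambda M))$. Adding the four steps proves the lemma. ∎

## B Proofs for Section 5

### B.1 Auxiliary Lower-Bound Tools

All rewards are Bernoulli. We couple different instances by using the same seed and the same independent uniform variables $V_{a,i}$. If the $i$-th pull of arm $a$ occurs in round $t$, it returns $\mathbf 1\{V_{a,i}\le\mu_a(t)\}$.

Each lemma concerns one block of rounds, numbered from $1$, and counts only the regret within that block. The means before the block may be any fixed sequence. We can therefore choose hard blocks one after another and add their expected regrets. Rounds left over from rounding repeat the preceding means.

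**Lemma B.1 (Prefix property).** *Suppose two instances agree through round $\sigma$, and class $m$ has the same constant means in both for the rest of the block. Consider the two sequences of arms that an isolating learner plays in class $m$ during the rest of the block. One is a prefix of the other.*

*Proof.* The class histories agree at round $\sigma$. If they agree after $j$ further calls, then the next call plays the same arm, uses the same variable $V_{a,i}$ and receives the same reward. ∎

**Lemma B.2 (One overtaken class).** *Consider a block of $h$ rounds and a target class with $\kappa+1\ge2$ arms, where $n=\lfloor h/4\rfloor\ge\kappa$. In the base instance $\nu$, one target arm has mean $v\in[\frac14,\frac12]$ and the other $\kappa$ have mean $0$. All arms outside the class have constant means at most $v-\gamma$, where $\gamma>0$. Fix a rival arm outside the class and put $w=\lfloor(\kappa n^2)^{1/3}\rfloor$.*

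*For every isolating learner, some instance obtained from $\nu$ by raising the rival at most once and one target arm at most once has expected regret greater than $R=\min\{\gamma n,w\}/64$.*

*Proof.* Suppose all these instances have expected regret at most $R$. Call the $\kappa$ target arms of mean zero *low*. Draw $\sigma$ uniformly from $[n]$, and let $\nu'$ raise the rival to $3/4$ after round $\sigma$.

**Step 1: Compare $\nu$ and $\nu'$.** Under $\nu$, let $N$ and $Y$ count the target calls and the low pulls in $(\sigma,\sigma+w]$. Under $\nu'$, let $N'$ and $Y'$ count them in all rounds of the block after $\sigma$.

Under $\nu$, the block has in expectation at most $4R$ low pulls and at most $R/\gamma$ calls to other classes. Each round lies in $(\sigma,\sigma+w]$ with probability at most $w/n$. Hence
$$\mathbb E[Y]\le\frac{4Rw}n,\qquad\mathbb P(N<w/2)\le\frac{2R}{\gamma n}\le\frac1{32}.$$
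Under $\nu'$, each target call after $\sigma$ costs at least $1/4$, so $\mathbb P(N'>w/2)\le8R/w\le1/8$. By Lemma B.1, $N'\le N$ implies $Y'\le Y$.

**Step 2: Hide an improvement.** Draw a low arm $a$ and a round $u\in(2n,3n]$ uniformly. Each low pull falls in $[u,u+w)$ and concerns $a$ for at most $w$ of the $\kappa n$ pairs $(a,u)$. Under $\nu'$, the probability that $a$ is pulled in $[u,u+w)$ is therefore at most
$$\frac1{32}+\frac18+\frac{w\,\mathbb E[Y]}{\kappa n}\le\frac1{32}+\frac18+\frac1{16}<\frac14.$$
Now modify $\nu'$ by raising $a$ to $1$ from round $u$ onward. If $a$ was not pulled in $[u,u+w)$, the execution is unchanged through that interval and loses at least $w/4$. The average regret is at least $3w/16>R$, a contradiction. ∎

**Lemma B.3 (Many overtaken classes).** *Consider $M\ge2$ classes of size $k\ge2$ and a block of $h$ rounds, where $d=Mk/h\le2^{-14}$. Every isolating learner has an instance with at most two changes per class inside the block and expected regret*
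$$\Omega\big(h\min\{1,M\sqrt d,(Md)^{2/5}\}\big).$$

*Proof.* **Step 1: Parameters.** Put
$$\kappa=\lfloor k/2\rfloor,\quad J=32M,\quad\tau=\lfloor h/(4J)\rfloor,\quad n=J\tau,\quad\delta=\kappa/\tau,$$
$$\epsilon=\tfrac18\min\{1,M\sqrt\delta,(M\delta)^{2/5}\},\qquad r=\epsilon\tau/128,$$
$$N_0=\lceil2^{-13}\kappa/\epsilon^2\rceil,\qquad q=\lceil32r/N_0\rceil,\qquad s=\lceil32r\rceil.$$
We have $\tau\ge128k$ and $d\le\delta\le1$. Also $\epsilon\ge\sqrt\delta/8$ and $\epsilon^3\le2^{-9}M\delta$. These imply
$$N_0\le\tau/2,\qquad s\le\epsilon\tau,\qquad q\le1+2^{11}\epsilon^3/\delta\le J.$$
Let $R=Mr/48$, which has the claimed order. Suppose every instance below has expected regret at most $R$.

**Step 2: The instances.** Divide the first $2n$ rounds into $2J$ slots of length $\tau$. Each class $m<M$ has $\kappa$ *high* arms of mean $1/2$ and at least $\kappa$ *low* arms of mean $0$. These classes independently receive one of three equally likely types.

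- A *quiet* class never changes.
- A *small* class raises a uniformly chosen high arm to $1/2+\epsilon$ during a uniformly chosen slot.
- A *large* class raises a uniformly chosen low arm to $1$ during $[u,u+s)$, with $u$ uniform in $(2n,3n]$.

In the random instance $\nu$, all arms of class $M$ have mean $0$. The instance $\nu'$ differs only in that one of them has mean $3/4$ after round $\sigma=j\tau$, where $j$ is uniform in $[J]$.

**Step 3: Choose a class.** For each $m<M$, consider four nonnegative variables. Each is set to zero unless $m$ has the stated type.

- (a) If $m$ is small: the regret under $\nu$ during its slot, counted only when no other class is raised in that slot.
- (b) If $m$ is quiet: its number of low pulls under $\nu$.
- (c) If $m$ is quiet: its number of calls after $\sigma$ under $\nu'$.
- (d) If $m$ is large: the regret under $\nu'$ during its interval, counted only when no other large interval meets it.

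Summed over $m$, their expectations are at most $R$, $2R$, $4R$ and $R$. For some $m$, the four expectations therefore total at most $8R/(M-1)\le r/3$. Fix this class. Conditional on the relevant type, each variable has mean at most $r$. From now on, $m$ is quiet unless stated otherwise.

**Step 4: The class is called often under $\nu$.** Say that a slot is *thin* if it contains fewer than $N_0$ calls to $m$. Fix a slot and the draws of the other classes. Compare the quiet instance with the one that raises high arm $a$ of class $m$ in that slot.

Stop the history at the decision to make the $N_0$-th call in the slot, or at the end of the slot. The stopped history determines whether the slot is thin, and it contains at most $N_0-1$ class-$m$ rewards from the slot. We have $\mathrm{kl}(\frac12\,\|\,\frac12+\epsilon)\le4\epsilon^2$. By the chain rule, the divergence from the quiet law to the raised law, averaged over $a$, is at most
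$$4\epsilon^2(N_0-1)/\kappa\le2^{-11}.$$
By Pinsker's and Jensen's inequalities, the average total variation distance is at most $1/64$.

When $m$ is small, another class shares its slot with probability at most $M/(2J)=1/64$. An unshared thin slot costs at least $\epsilon\tau/2=64r$, so by (a) it has probability at most $1/64$. Hence, when $m$ is quiet, a uniformly chosen slot is thin with probability at most $3/64$.

**Step 5: Compare $\nu$ and $\nu'$.** Under $\nu$, let $N$ and $Y$ count the calls and low pulls of class $m$ in slots $j+1,\dots,j+q$. Under $\nu'$, let $N'$ and $Y'$ count them in all rounds of the block after $\sigma$.

Each of these $q$ slots is uniform on half of all slots, so it is thin with probability at most $3/32$. If $N<qN_0/2$, more than half of them are thin. Markov's inequality, (c) and (b) give
$$\mathbb P(N<qN_0/2)\le\frac3{16},\qquad\mathbb P(N'>qN_0/2)\le\frac{2r}{qN_0}\le\frac1{16},\qquad\mathbb E[Y]\le\frac{rq}J.$$
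By Lemma B.1, $Y'\le Y$ with probability at least $3/4$.

**Step 6: Hide an improvement.** Draw the low arm and the interval that $m$ would use if it were large. In the quiet execution under $\nu'$, this arm is pulled during this interval with probability at most
$$\frac14+\frac{s}{\kappa n}\cdot\frac{rq}J\le\frac14+\frac{\epsilon^2}{2^{17}M^2\delta}+\frac{\epsilon^5}{2^6M^2\delta^2}\le\frac14+\frac1{16}.$$
The interval meets another large interval with probability at most $2Ms/n\le1/16$.

With probability at least $5/8$, neither event occurs. Making $m$ large then leaves the execution unchanged through the interval, and the learner loses at least $s/4\ge8r$ there. Variable (d) thus has conditional mean at least $5r$, contradicting Step 3. ∎

### B.2 Proof of Theorem 5.1

The term $\sqrt{TD}$ is the direct-sum bound, so assume $C>0$. Choose the class $m$ that contributes most to $C$, and a class $m'\ne m$ with the largest budget among the others. With $\kappa=K_m-1$,
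$$\kappa\min\{L_m,L_{m'}\}\ge C/M^2.$$

Use $\ell=\lceil\min\{L_m,L_{m'}\}/2\rceil$ blocks of length $h=\lfloor T/\ell\rfloor$. The condition $T\ge2D$ gives $h\ge4K_m$. In each block apply Lemma B.2 with target $m$, a rival in $m'$ and $v=\gamma=1/2$.

Each of the two classes changes at most once inside a block and once between blocks. That is at most $2\ell-1$ changes, which is within both budgets. No other class changes. The expected regret is
$$\Omega\big(\ell\kappa^{1/3}h^{2/3}\big)=\Omega\big((C/M^2)^{1/3}T^{2/3}\big).$$
Taking the harder of this instance and the direct-sum instance proves the theorem. ∎

### B.3 Proof of Theorem 5.2

If $T<2^{14}D$, the direct-sum bound is already $\Omega(T)$. Otherwise use $\ell=\lfloor(L_0+1)/3\rfloor$ cycles of length $h=\lfloor T/\ell\rfloor$, and put $d=Mk/h$. Then
$$\frac D{5T}\le d\le\frac DT\le2^{-14}.$$
Each class will change at most twice inside a cycle and once between cycles. This makes at most $3\ell-1\le L_0$ changes in all.

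**Case 1: $M\ge d^{-1/6}$.** Here $M\sqrt d\ge(Md)^{2/5}\ge d^{1/3}$. Lemma B.3 gives expected regret $\Omega(h\min\{1,d^{1/3}+(Md)^{2/5}\})$ in each cycle.

**Case 2: $M<d^{-1/6}$.** Here $1/M\ge d^{1/3}\ge(Md)^{2/5}$. Split each cycle into $g=\lfloor M/2\rfloor$ blocks of length $\lfloor h/g\rfloor$. At the start of the cycle, each class $i\le g$ has one arm of mean $\frac12-\frac{i-1}{4g}$, and all other means are zero.

In block $i$, apply Lemma B.2 with target $i$, a rival in class $g+i$ and $\gamma=1/(4g)$. When the next block of the cycle begins, set all means of these two classes to zero. Each class changes at most twice inside the cycle, and the expected regret of the cycle is
$$\Omega\big(g\min\{h/g^2,\;k^{1/3}(h/g)^{2/3}\}\big)=\Omega\big(h\min\{1/M,\,d^{1/3}\}\big)=\Omega\big(h\,(d^{1/3}+(Md)^{2/5})\big).$$

In both cases, summing over the $\ell$ cycles proves the theorem. ∎
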